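# A Simple Rounding for the Weighted Independent Set Problem in Sparse Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kako, Ono, Hirata and Halldórsson showed that the weighted independent set problem can be approximated within $O(d\log\log d/\log d)$, where $d$ is either the weighted average degree or the weighted inductiveness of the graph. We give a short, self-contained proof of this theorem, which also improves the ratio to $O(d/\log d)$ as $d\to\infty$. The algorithm is deterministic and runs in polynomial time on every graph with positive rational weights. It rounds the standard semi-definite relaxation by a product of linear factors, and its analysis is a computation of first and second moments.

## 1 Introduction

The weighted independent set problem asks for a heaviest set of pairwise non-adjacent vertices in a vertex-weighted graph. On sparse graphs, approximation ratios are usually expressed through a degree parameter. For maximum degree $\Delta$, the ratio $O(\Delta\log\log\Delta/\log\Delta)$ follows from the semi-definite programming (SDP) method of Karger, Motwani and Sudan [11]; see Alon and Kahale [1], Halldórsson [7] and Halperin [8]. Halldórsson [7] obtained the corresponding ratio for inductiveness and, in unweighted graphs, for average degree. Kako, Ono, Hirata and Halldórsson [10] introduced the weighted average degree $\overline d_w$ and the weighted inductiveness $\delta_w$. Their main theorem [10, Theorems 11 and 12] gives the ratios

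$$O(\overline d_w\log\log\overline d_w/\log\overline d_w)\qquad\text{and}\qquad O(\delta_w\log\log\delta_w/\log\delta_w).$$

Better ratios are known for unweighted graphs at a cost in running time. Bansal [3] achieved $O(\Delta/\log\Delta)$ with $\operatorname{polylog}\Delta$ levels of a lift-and-project hierarchy. Bansal, Gupta and Guruganesh [4] achieved $\widetilde O(\Delta/\log^2\Delta)$ in time $\operatorname{poly}(n)2^{O(\Delta)}$. They also proved, non-constructively, that the basic SDP has integrality gap $\widetilde O(\Delta/\log^{3/2}\Delta)$.

We prove both ratios of [10] with one algorithm, and without the $\log\log$ factor. The only result we take from outside is that semi-definite programs can be solved to any precision in polynomial time. The proof needs no Gaussian tail bounds, no vector coloring, no removal of high-degree vertices and no case distinction on the optimum. It also gives the ratio $O(\Delta/\log\Delta)$. We know of no earlier algorithm that attains this ratio in polynomial time on all graphs.

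Section 2 introduces one parameter that is at most both $\overline d_w$ and $\delta_w$. Section 3 turns any nonnegative vector into an independent set. Section 4 constructs a good vector and completes the proof. Section 5, which the main theorem does not use, records short proofs of the greedy and linear programming bounds of [10].

## 2 Preliminaries

### 2.1 Definitions

Throughout, $G=(V,E)$ is a simple graph on $n\ge1$ vertices with positive rational weights $w_v$. We write $w(X)=\sum_{v\in X}w_v$ and $W=w(V)$. The largest weight of an independent set is $\alpha_w$. The degree of $v$ is $d(v)$, and its neighborhood in a subgraph $H$ is $N_H(v)$. The weighted average degree, weighted inductiveness and inductiveness are

$$\overline d_w=\frac1W\sum_v w_v\,d(v),\qquad \delta_w=\max_{H}\min_{v\in V(H)}\frac{w(N_H(v))}{w_v},\qquad \delta=\max_H\min_{v\in V(H)}|N_H(v)|,$$

where $H$ ranges over the nonempty subgraphs of $G$.

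The cheapest way to destroy an edge is to delete its lighter endpoint. We therefore define

$$m_{uv}=\min(w_u,w_v),\qquad M=\sum_{uv\in E}m_{uv},\qquad D=6+\frac MW .$$

### 2.2 Relationship between the parameters

**Lemma 1.** $M/W\le\min(\overline d_w/2,\ \delta_w,\ \delta)$.

*Proof.* Summing $m_{uv}\le(w_u+w_v)/2$ over the edges gives $M\le\overline d_wW/2$.

Next, delete the vertices one at a time, always choosing a vertex $v$ whose remaining neighbors weigh at most $\delta_ww_v$. Since $m_{uv}\le w_u$, the edges that disappear with $v$ contribute at most $\delta_ww_v$ to $M$. Hence $M\le\delta_wW$. Choosing instead a vertex with at most $\delta$ remaining neighbors, and using $m_{uv}\le w_v$, gives $M\le\delta W$. □

## 3 Deletion algorithm

### 3.1 Previous results

A classical way to find an independent set is to sample vertices and then delete an endpoint of each surviving edge [2]. We use a deterministic form of this argument in which the sampling "probabilities" may exceed 1. The excess is paid for by a square term, much as in the quadratic program of Motzkin and Straus [15].

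### 3.2 Lower bound

For $z\in\mathbb R^V$, let

$$F(z)=\sum_v w_v(z_v-z_v^2)-\sum_{uv\in E}m_{uv}z_uz_v .$$

**Lemma 2.** *Given a rational vector $z\ge0$, one can find in polynomial time an independent set of weight at least $F(z)$.*

*Proof.* Put $q_v=\min(z_v,1)$. Since $z_v-z_v^2\le q_v\le z_v$, we have

$$\Phi(q):=\sum_vw_vq_v-\sum_{uv\in E}m_{uv}q_uq_v\ \ge\ F(z).$$

The function $\Phi$ is affine in each coordinate. So we can move the coordinates one by one to $0$ or $1$ without decreasing $\Phi$, ending at the indicator vector of a set $S$. For each edge inside $S$, delete a lighter endpoint. The remaining set is independent and weighs at least $\Phi(\mathbf 1_S)\ge F(z)$. □

For the constant vector with entries $1/(2D)$, the inequality $W+M\le DW$ gives the Turán-type bound

$$F\Big(\frac{\mathbf 1}{2D}\Big)=\frac W{2D}-\frac{W+M}{4D^2}\ \ge\ \frac W{4D}.\tag{1}$$

## 4 Semi-definite programming

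### 4.1 Previous results

The proof in [10] passes to a subgraph of small degree or inductiveness and applies a theorem of Halldórsson [7]. That theorem extracts a subgraph with a good vector coloring, following [1], and rounds the coloring by the method of [11]. This rounding can be derandomized by the work of Mahajan and Ramesh [14].

We use the same relaxation, due to Lovász [12] and weighted as in [6]. As in [1, 8], we exploit the negative correlation of adjacent vectors after the common direction is removed. Our change is in the rounding, where a Riesz product, a classical device of harmonic analysis, replaces the Gaussian threshold. Turning SDP vectors into sampling probabilities is also the idea of the RPR² method of Feige and Langberg [5]. Entrywise powers of a correlation matrix were recently used by Lovett [13] in a quasi-polynomial time algorithm for independent sets in general graphs.

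### 4.2 SDP relaxation

Consider the following program in vectors $y_0$ and $y_v$ $(v\in V)$ of $\mathbb R^{n+1}$:

$$\begin{array}{rll}\text{maximize}&T=\sum_vw_vx_v,\\ \text{subject to}&y_0\cdot y_0=1,\\ &y_v\cdot y_0=y_v\cdot y_v=x_v&(v\in V),\\ &y_u\cdot y_v=0&(uv\in E).\end{array}\tag{2}$$

Its optimum is at least $\alpha_w$, because we may take $y_v=y_0$ on an independent set and $y_v=0$ elsewhere.

**Lemma 3.** *Given an integer $L\ge1$, one can compute, in time polynomial in $L$ and the input size, rational numbers $x_v\in[0,1]$ and rational vectors $a_v\in\mathbb R^n$ with $\|a_v\|\le1$ such that $T=\sum_vw_vx_v\ge0.9\,\alpha_w$ and*

$$x_ux_v\,e^{L\,a_u\cdot a_v}\le\frac1{L^2}\qquad\text{for every }uv\in E.\tag{3}$$

*Proof.* Take a feasible solution of (2) with $T\ge0.9\,\alpha_w$, in coordinates where $y_0=(1,0,\dots,0)$. If $x_v=0$, put $a_v=0$. Otherwise $y_v/\sqrt{x_v}$ is a unit vector with first coordinate $\sqrt{x_v}$, and we write it as $(\sqrt{x_v},a_v)$. Thus $x_v\le1$ and $\|a_v\|\le1$.

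On an edge $uv$, orthogonality gives $a_u\cdot a_v=-\sqrt{x_ux_v}$. With $t=L\sqrt{x_ux_v}$, the left side of (3) is therefore

$$\frac{t^2e^{-t}}{L^2}\le\frac{4e^{-2}}{L^2}.$$

It remains to check that finite precision suffices. In the free entries of the Gram matrix, the feasible region of (2) is bounded. It contains a ball of radius $1/\operatorname{poly}(n)$ around the point with all $x_v=1/(2n)$ and all other free entries zero. So the ellipsoid method [6] finds a feasible rational Gram matrix whose value is within $0.1\max_vw_v\le0.1\,\alpha_w$ of the optimum. Cholesky factorization gives each coordinate of $a_v$ as a signed square root of a rational. Round these toward zero with error at most $1/(4nL)$. No norm increases, and each inner product changes by at most $1/(2L)$. Since $4e^{-2}e^{1/2}<1$, inequality (3) holds. □

### 4.3 Algorithm

Set

$$L=\lfloor\log_6D\rfloor\ge1,\qquad p=\frac LD,$$

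and take $x_v$ and $a_v=(a_{v1},\dots,a_{vn})$ from Lemma 3. For independent uniform signs $\sigma_{kr}\in\{-1,1\}$, shared by all the vertices, define

$$z_v=p\,x_v\prod_{k=1}^n\prod_{r=1}^L(1+\sigma_{kr}a_{vk}).\tag{4}$$

Every factor is nonnegative, so $z\ge0$ for every choice of signs. Our algorithm, called $\mathsf{RP}$ after the Riesz product (4), has two steps.

1. Fix the signs one at a time, each time choosing the value that gives the larger conditional expectation of $F(z)$.
2. Apply Lemma 2 to the resulting vector $z$ and to the constant vector $\mathbf 1/(2D)$. Return the heavier of the two sets.

### 4.4 Approximation ratio

**Lemma 4.** $\displaystyle\ \mathbb E\,F(z)\ge\frac{LT}{2D}-\frac WD.$

*Proof.* A uniform sign $\sigma$ satisfies $\mathbb E(1+\sigma b)=1$ and $\mathbb E(1+\sigma b)(1+\sigma c)=1+bc$. Moreover, $0\le1+bc\le e^{bc}$ when $|b|,|c|\le1$. Hence $\mathbb Ez_v=px_v$, and for all $u,v$, equal or not,

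$$\mathbb E\,z_uz_v=p^2x_ux_v\prod_{k=1}^n(1+a_{uk}a_{vk})^L\le p^2x_ux_v\,e^{L\,a_u\cdot a_v}.\tag{5}$$

For $u=v$, note that $Le^L\le2^{L-1}3^L=6^L/2\le D/2$, that is, $pe^L\le1/2$. So (5) gives $\mathbb Ez_v^2\le p^2e^Lx_v\le px_v/2$.

For an edge $uv$, (5) and (3) give $\mathbb Ez_uz_v\le p^2/L^2=1/D^2$. Therefore

$$\mathbb E\,F(z)\ge\frac{pT}2-\frac M{D^2}\ge\frac{LT}{2D}-\frac WD.\qquad\square$$

**Theorem 1.** *The algorithm $\mathsf{RP}$ is deterministic and runs in polynomial time. On every graph with positive rational weights, its approximation ratio is at most $40D/\ln D$. In particular, the ratio is at most*

$$\frac{40(d+6)}{\ln(d+6)}\qquad\text{for each }d\in\{\overline d_w,\ \delta_w,\ \delta,\ \Delta\}.$$

*Proof.* Since $D\le n+6$, there are $nL=O(n\log n)$ signs. When some of them are fixed, the conditional expectations of $z_v$ and $z_uz_v$ are still explicit products: a fixed sign contributes its actual factors, and a free sign contributes $1$ or $1+a_{uk}a_{vk}$, respectively. So Step 1 takes polynomial time. The conditional expectation never decreases, so the step ends with a vector whose $F$-value is at least the bound of Lemma 4.

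Let $A$ be the weight of the output. By Lemma 2, Lemma 4 and (1),

$$A\ge\frac{LT}{2D}-\frac WD\qquad\text{and}\qquad 4A\ge\frac WD.$$

Adding these gives $A\ge LT/(10D)$. Since $T\ge0.9\,\alpha_w$ and $L\ge\frac12\log_6D$,

$$A\ge\frac{0.9}{20\ln6}\cdot\frac{\ln D}{D}\,\alpha_w\ge\frac{\ln D}{40D}\,\alpha_w .$$

The last assertion follows from Lemma 1, because $\delta\le\Delta$ and $t/\ln t$ is increasing for $t\ge6$. □

The cases $d=\overline d_w$ and $d=\delta_w$ imply Theorems 11 and 12 of [10], respectively.

## 5 Greedy and linear programming algorithms

For small degrees, the explicit bounds in [10, Theorems 3–7] are better than Theorem 1. We include proofs for completeness. The algorithms are those of [10], and the arguments follow [9, 10, 17]. We write a maximum with 1 in two places because $\delta_w$ can be less than 1.

### 5.1 Greedy algorithm

The algorithm $\mathsf{WG}$ repeatedly selects a vertex $v$ minimizing $w(N_H(v))/w_v$ in the remaining graph $H$, and removes the block $B_v=\{v\}\cup N_H(v)$.

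**Proposition 1.** *The output of $\mathsf{WG}$ weighs at least each of $W/(\overline d_w+1)$, $W/(\delta_w+1)$ and $\alpha_w/\max(1,\delta_w)$.*

*Proof.* The blocks partition $V$, and $w(B_v\setminus\{v\})\le\delta_ww_v$. So $B_v$ weighs at most $(\delta_w+1)w_v$, and its independent subsets weigh at most $\max(1,\delta_w)w_v$. Summing over the blocks gives the last two bounds.

Let $r_u=1+w(N_G(u))/w_u$. The selection rule gives $r_u\ge w(B_v)/w_v$ for $u\in B_v$, and hence $w_v\ge\sum_{u\in B_v}w_u/r_u$. By the Cauchy–Schwarz inequality, the output weighs at least $\sum_uw_u/r_u\ge W^2/\sum_uw_ur_u=W/(\overline d_w+1)$. □

### 5.2 Linear programming algorithm

The linear program that maximizes $\sum_vw_vx_v$ over $x\in[0,1]^V$, subject to $x_u+x_v\le1$ on edges, has an optimal solution with values in $\{0,\frac12,1\}$. Such a solution can be found in polynomial time [16]. Let $S_0,S_{1/2},S_1$ be its level sets. The algorithm $\mathsf{WGL}$ returns $S_1$ together with the output of $\mathsf{WG}$ on $H=G[S_{1/2}]$. This set is independent, since every neighbor of $S_1$ lies in $S_0$.

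**Proposition 2.** *If $G$ has no isolated vertices, the approximation ratio of $\mathsf{WGL}$ is at most both $(\overline d_w+1)/2$ and $\max(1,(\delta_w+1)/2)$.*

*Proof.* Put $s=w(S_1)$ and $h=w(S_{1/2})$. The optimum of the program is $s+h/2$, which is at least both $\alpha_w$ and $W/2$. If $h=0$, the output is optimal and we are done, since $\overline d_w\ge1$. Otherwise, its weight $A$ is at least $s+h/(\delta_w+1)$ by Proposition 1, which proves the second bound.

The graph $H$ has no isolated vertex, as its value could be raised to 1. So $k=\overline d_w(H)+1\ge2$. Every vertex outside $H$ has degree at least 1 in $G$, and $W\le h+2s$. Therefore

$$\overline d_w+1\ge\frac{kh+2(W-h)}W=2+\frac{(k-2)h}W\ge\frac{kh+4s}{h+2s}.$$

Proposition 1 gives $A\ge h/k+s$. By the Cauchy–Schwarz inequality, $(kh+4s)(h/k+s)\ge(h+2s)^2$. Hence $(\overline d_w+1)A\ge h+2s\ge2\alpha_w$. □

## 6 Conclusion

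One deletion lemma and one moment computation give the ratio $O(d/\log d)$ for both the weighted average degree and the weighted inductiveness. Earlier roundings keep only the vertices whose SDP value exceeds a threshold, and they need a threshold of order $\log\log d/\log d$ to absorb their losses. Here the inequality $t^2e^{-t}\le4e^{-2}$ handles all SDP values at once, so no threshold is needed and the $\log\log d$ factor disappears.
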